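# Robust block preconditioners for poroelasticity with a rough Biot tensor under a sharp Cordes condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-field Biot model, discretized with piecewise constant pressures, when the Biot coefficient is a positive definite tensor that may change from cell to cell. The elasticity tensor has bounded contrast, apart from an arbitrarily stiff mode in the direction of the Biot tensor. We assume a uniform Cordes condition. In two dimensions this only means bounded anisotropy. In three dimensions it means that the square roots of the eigenvalues satisfy the triangle inequality with a margin. If the normalized tensor is nearly constant next to the clamped boundary, we prove a uniform inf-sup condition and the robustness of preconditioners based on a pressure mass matrix. Without this boundary assumption the inf-sup condition can fail, and we construct, on quasi-uniform meshes, a robust preconditioner whose pressure solve uses a sparse M-matrix. The Cordes condition is sharp for these results: for every three-dimensional tensor violating the strict triangle inequality, suitable arrangements of rotated copies destroy the inf-sup condition and the robustness of all three preconditioners considered.

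## 1 Introduction

Poroelasticity describes the interaction between a deformable solid and the fluid in its pores. In an anisotropic medium, such as a layered or cracked rock, the two are coupled through a symmetric positive definite tensor [3]. Its principal directions follow the fabric of the material and can change abruptly.

Robust preconditioners are well developed for a scalar coupling coefficient [1, 5, 15, 16, 17]. Chen, Hong, Xu and Yang [5] derive several of them from the well-posedness of the discrete systems. They absorb the Biot coefficient into the pressure, so that the coupling becomes the divergence. The Stokes inf-sup condition then allows the dense mechanical Schur complement to be replaced by a mass matrix. A tensor cannot be absorbed in this way. Convergence of the fixed-stress iteration for a tensor coefficient is proved in [8], but we know of no inf-sup condition or preconditioner for the Biot model that is uniform over rough tensor fields.

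This paper determines when such uniformity holds. Write the Biot tensor as $\alpha\mathbf b$ with $\operatorname{tr}\mathbf b=n$, and let $b_1\ge\dots\ge b_n$ be the eigenvalues of $\mathbf b$. In two dimensions any bound on $b_1/b_2$ is admissible. In three dimensions the decisive condition is

$$\sqrt{b_1}<\sqrt{b_2}+\sqrt{b_3},\tag{1}$$

required uniformly in space. It holds whenever $b_1/b_3$ is bounded by a constant less than $4$. For the model and discretization of Section 2 we prove the following.

1. If $\mathbf b$ is admissible and nearly constant in a layer along the clamped boundary, the block diagonal preconditioners of [5] extend to the anisotropic model and are robust (Theorems 3 and 4).
2. If $\mathbf b$ is only admissible, the inf-sup condition can fail at a clamped corner (Proposition 1). On quasi-uniform meshes the pressure Schur complement is nevertheless uniformly equivalent to a Schur complement of a sparse M-matrix (Theorem 5 and Corollary 1).
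3. For every tensor violating (1), some arrangement of its rotations produces a positive fraction of arbitrarily small eigenvalues for each of these preconditioners (Theorem 6 and Corollary 2). In particular, the constant $4$ is optimal.

The positive results rest on a local rigidity estimate (Theorem 2): a pressure $p$ for which $\nabla\cdot(p\mathbf b)$ is small is close to a multiple of a single nonnegative function.

Condition (1) is the Cordes condition for nondivergence equations [18]. For compactly supported fields, an $L^2$ estimate under this condition follows from Tartar's quadratic inequality [6, Lemma 2.7]. That argument does not reach a clamped boundary. Guerra, Raiţă and Schrecker [14] prove related estimates for compactly supported fields in convex cones. They point out the difficulty of double cones, which here means pressures that change sign, and discuss the separation of signs in the plane. Theorem 2 is quantitative, allows both signs, needs no boundary condition, and holds in three dimensions. The link between nonnegative solutions and adjoint nondivergence equations [2] is also used in [11]. For the Stokes operator, a geometry-robust Nečas inequality involving the boundary distance is given in [20].

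Section 2 introduces the model, and Section 3 reduces preconditioning to the study of one pressure seminorm. Section 4 proves the inf-sup conditions. Section 5 derives the preconditioners, and Section 6 examines the sharpness of the assumptions.

## 2 The anisotropic Biot model

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded connected Lipschitz polytope. The clamped boundary $\Gamma_D$ is a finite union of closed $(n-1)$-simplices, and tractions are prescribed on $\Gamma_N=\partial\Omega\setminus\Gamma_D$. Both parts are nonempty. Put $d(x)=\operatorname{dist}(x,\Gamma_D)$. The displacement, flux and pressure satisfy

$$
\begin{aligned}
-\nabla\cdot\big(\mathbb C\epsilon(\mathbf u)+\lambda(\mathbf b:\epsilon(\mathbf u))\mathbf b-\alpha p\,\mathbf b\big)&=f,\\
k^{-1}\mathbf v+\nabla p&=r,\\
\alpha\,\mathbf b:\epsilon(\dot{\mathbf u})+\nabla\cdot\mathbf v+S\dot p&=g,
\end{aligned}
$$

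with any combination of flux and pressure boundary conditions. The scalar fields $\lambda,\alpha,k>0$ and $S\ge0$ may have arbitrary contrast. The symmetric tensor $\mathbb C(x)$ satisfies

$$\mu|e|^2\le\mathbb Ce:e\le\Lambda\mu|e|^2$$

for symmetric $e$, with constants $\mu,\Lambda>0$. Here $|\cdot|$ is the Frobenius norm.

Every uniformly positive elasticity tensor can be written as $\mathbb C+\lambda\,\mathbf b\otimes\mathbf b$. For $\mathbf b=\mathbf I$ we recover the model of [5], including its incompressible limit. For $\mathbf b\neq\mathbf I$, unbounded stiffness is allowed only in the direction $\mathbf b$.

### 2.1 The Cordes condition

For $0<\delta\le1$ define the convex set

$$\mathcal K_\delta=\{\mathbf b=\mathbf b^T:\ \operatorname{tr}\mathbf b=n,\ \ (n-1+\delta)|\mathbf b|^2\le n^2\}.$$

If $\mathbf b\in\mathcal K_\delta$ and $\gamma=n/|\mathbf b|^2\le1$, then

$$|\gamma\mathbf b-\mathbf I|^2=n-n^2/|\mathbf b|^2\le1-\delta,\qquad\text{and hence}\qquad\mathbf b\ge\tfrac\delta2\mathbf I.\tag{2}$$

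For $n=2$, a positive definite $\mathbf b$ of trace $2$ lies in $\mathcal K_\delta$ with $\delta=b_2/b_1$. For $n=3$ and $s_i=\sqrt{b_i}$, Heron's identity reads

$$(\operatorname{tr}\mathbf b)^2-2|\mathbf b|^2=(s_1+s_2+s_3)(s_2+s_3-s_1)(s_1+s_3-s_2)(s_1+s_2-s_3).$$

So $\mathbf b$ lies in some $\mathcal K_\delta$ exactly when (1) holds. **In Sections 3–5 we assume that $\mathbf b$ is measurable with values in $\mathcal K_\delta$.**

### 2.2 Discretization

Let $\mathbb U=\{\mathbf u\in H^1(\Omega)^n:\mathbf u=0\text{ on }\Gamma_D\}$. Take a shape-regular simplicial mesh that resolves the boundary parts, with $N$ cells and largest diameter $h$. Let $\mathcal F$ be the set of faces not contained in $\Gamma_D$, and let $\psi_F$ be the bubble function of a face $F$.

The space $\mathbb Q_h$ consists of piecewise constants, and $\mathbb V_h$ is the lowest order Raviart–Thomas space. The finite element space $\mathbb U_h\subset\mathbb U$ contains the continuous piecewise linear fields in $\mathbb U$ and all $\psi_F\mathbf e$ with $F\in\mathcal F$, $\mathbf e\in\mathbb R^n$. Examples are $P_2$ for $n=2$, as tested in [5], and $P_3$ for $n=3$. In all discrete statements, $\mathbf b,\lambda,\alpha,k,S$ are constant on each cell.

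Apply the backward Euler method, replace $p$ by $-p$, and scale the flux by $\Delta t$. The system matrix is

$$\mathcal A=\begin{pmatrix}A_u&&B_u^T\\&A_v&B_v^T\\B_u&B_v&-C_p\end{pmatrix}.$$

With $P_Q$ the $L^2$ projection onto $\mathbb Q_h$, the block $A_u$ represents

$$(\mathbb C\epsilon(\mathbf u),\epsilon(\mathbf u))+\|\lambda^{1/2}P_Q(\mathbf b:\epsilon(\mathbf u))\|^2 .$$

The blocks $A_v,B_u,B_v,C_p$ represent $((k\Delta t)^{-1}\mathbf v,\mathbf v)$, $(\alpha\mathbf b:\epsilon(\mathbf u),q)$, $(\nabla\cdot\mathbf v,q)$ and $(Sp,p)$. We write $\|\cdot\|_E$ for the norm of $L^2(E)$ and omit $E=\Omega$.

The constants in $\lesssim$ and $\simeq$ depend only on $\Omega,\Gamma_D,\delta,\Lambda$ and the shape regularity, unless stated otherwise. A preconditioner $P$ is *robust* if the ratio of the largest to the smallest modulus of an eigenvalue of $P\mathcal A$ is $\lesssim1$.

## 3 Well-posedness of linear systems

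We use the following criterion to pass from norms to preconditioners.

**Theorem 1** ([21]; see also [16, Theorem 2.3]). *Let $A,C$ be symmetric positive semidefinite and $X,Y$ symmetric positive definite. If*

$$X\simeq A+B^TY^{-1}B,\qquad Y\simeq C+BX^{-1}B^T,$$

*then $\operatorname{diag}(X,Y)^{-1}$ is a robust preconditioner for $\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}$.*

In particular, the hypotheses hold if $X\simeq A$ and $Y\simeq C+BA^{-1}B^T$.

Let $D_v$ be the diagonal of $A_v$. Comparison on each cell gives $A_v\simeq D_v$. The matrix $L_p=B_vD_v^{-1}B_v^T$ is a weighted graph Laplacian plus a nonnegative diagonal matrix. With $\Sigma_u=B_uA_u^{-1}B_u^T$, it follows that

$$\operatorname{diag}(A_u,D_v,Y)^{-1}\ \text{ is robust whenever }\ Y\simeq\Sigma_u+C_p+L_p.\tag{3}$$

To describe $\Sigma_u$, define the seminorm

$$\|p\|_{\mathbf b}=\sup_{\mathbf u\in\mathbb U}\frac{(p\mathbf b,\epsilon(\mathbf u))}{\|\nabla\mathbf u\|}\le n\|p\|,\qquad p\in L^2(\Omega).$$

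Let $z\in\mathbb Q_h$. For an interior face $F=T\cap T'$ with unit normal $\nu$ pointing out of $T$, put $\mathbf j_F(z)=z_T\mathbf b_T\nu-z_{T'}\mathbf b_{T'}\nu$. On a boundary face omit the second term. Integration by parts on each cell gives

$$(z\mathbf b,\epsilon(\mathbf u))=\sum_{F\in\mathcal F}\mathbf j_F(z)\cdot\int_F\mathbf u,\qquad\mathbf u\in\mathbb U.\tag{4}$$

**Lemma 1.** *There is a linear map $\Pi_h:\mathbb U\to\mathbb U_h$ with $\|\nabla\Pi_h\mathbf u\|\lesssim\|\nabla\mathbf u\|$ and*

$$(z\mathbf b,\epsilon(\Pi_h\mathbf u))=(z\mathbf b,\epsilon(\mathbf u)),\qquad z\in\mathbb Q_h.$$

*The support of $\Pi_h\mathbf u$ lies within distance $3h$ of the support of $\mathbf u$.*

*Proof.* Let $I_h$ be the Scott–Zhang operator [19] preserving the boundary condition, and set

$$\Pi_h\mathbf u=I_h\mathbf u+\sum_{F\in\mathcal F}\psi_F\,\frac{\int_F(\mathbf u-I_h\mathbf u)}{\int_F\psi_F}.$$

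This is the usual Fortin operator with face bubbles, whose stability and locality are standard [4]. It preserves every $\int_F\mathbf u$, so (4) gives the identity. ∎

**Lemma 2.** *For $p\in\mathbb Q_h$,*

$$p^T\Sigma_up\simeq\min_{z\in\mathbb Q_h}\Big\{\mu^{-1}\|z\|_{\mathbf b}^2+\|\lambda^{-1/2}(\alpha p-z)\|^2\Big\}.$$

*Proof.* With $w=P_Q(\mathbf b:\epsilon(\mathbf u))$ we have

$$
\begin{aligned}
p^T\Sigma_up&=\max_{\mathbf u\in\mathbb U_h}\big\{2(\alpha p,w)-\|\lambda^{1/2}w\|^2-(\mathbb C\epsilon(\mathbf u),\epsilon(\mathbf u))\big\}\\
&=\max_{\mathbf u\in\mathbb U_h}\min_{z\in\mathbb Q_h}\big\{2(z,w)+\|\lambda^{-1/2}(\alpha p-z)\|^2-(\mathbb C\epsilon(\mathbf u),\epsilon(\mathbf u))\big\}.
\end{aligned}
$$

This quadratic function is strictly concave in $\mathbf u$ and strictly convex in $z$, so the maximum and minimum can be exchanged. By Korn's inequality and Lemma 1, the maximum of $2(z,w)-(\mathbb C\epsilon(\mathbf u),\epsilon(\mathbf u))$ is equivalent to $\mu^{-1}\|z\|_{\mathbf b}^2$. ∎

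Neither lemma uses the Cordes condition.

## 4 Inf-sup conditions for a rough tensor

Write $\mathcal B(x,r)$ for an open ball and $\mathcal B_r=\mathcal B(0,r)$. We first recall two classical consequences of the Cordes condition.

**Lemma 3.** *(a) For a ball $\mathcal B$ and $\phi\in H^2(\mathcal B)\cap H_0^1(\mathcal B)$,*

$$\|D^2\phi\|_{\mathcal B}\le\tfrac2\delta\|\mathbf b:D^2\phi\|_{\mathcal B}.$$

*(b) If $\phi\in H^2(\mathcal B_{2r})$ satisfies $\mathbf b:D^2\phi+\mathbf a\cdot\nabla\phi=g$ with $|\mathbf a|\le C_0/r$, then*

$$r^2\|D^2\phi\|_{\mathcal B_r}+r\|\nabla\phi\|_{\mathcal B_r}\le C(\delta,C_0)\big(r^2\|g\|_{\mathcal B_{2r}}+\|\phi\|_{\mathcal B_{2r}}\big).$$

*Proof.* All norms are taken over the ball in question. The Miranda–Talenti inequality $\|D^2\phi\|\le\|\Delta\phi\|$ [18] and (2) give

$$\|D^2\phi\|\le\|\mathbf b:D^2\phi\|+\sqrt{1-\delta}\,\|D^2\phi\|,$$

which proves (a). For (b), scale to $r=1$ and take a cutoff $\zeta\in C_c^\infty(\mathcal B_2)$ equal to one on $\mathcal B_1$. Part (a) applied to $\zeta^2\phi$ gives

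$$\|\zeta^2D^2\phi\|\le C(\|g\|+\|\zeta\nabla\phi\|+\|\phi\|).$$

Integration by parts gives $\|\zeta\nabla\phi\|\le\varepsilon\|\zeta^2D^2\phi\|+C_\varepsilon\|\phi\|$. Choose $\varepsilon$ small. ∎

### 4.1 A local estimate

**Theorem 2.** *There is $\rho=\rho(\delta)\in(0,1/8]$ with the following property. Let $\mathbf b:\mathcal B_r\to\mathcal K_\delta$ be measurable, and let the measurable set $E\subset\overline{\mathcal B}_{\rho r}$ contain a ball of radius $\eta r$. Then there is a nonnegative $\pi\in L^2(\mathcal B_{\rho r})$ such that, for all $p\in L^2(\mathcal B_r)$,*

$$\|p-\bar p_E\,\pi\|_{\mathcal B_{\rho r}}\le C(\delta,\eta)\sup_{\mathbf u\in H_0^1(\mathcal B_r)^n}\frac{(p\mathbf b,\epsilon(\mathbf u))}{\|\nabla\mathbf u\|_{\mathcal B_r}}.\tag{5}$$

*Here $\bar p_E$ is the mean value of $p$ on $E$.*

The test functions in the proof have the form $\chi\nabla\phi$ with a cutoff $\chi$. We keep the derivative of $\chi$ as a drift in the equation for $\phi$. It then produces no error term, and the equation obeys the maximum principle.

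*Proof.* Scale to $r=1$. It suffices to treat smooth $\mathbf b$, provided that $\pi$ is bounded in $L^2$ in terms of $\delta$ and $\eta$. Indeed, extend a measurable $\mathbf b$ by $\mathbf I$ and mollify. The approximations $\mathbf b_m$ take values in $\mathcal K_\delta$, and $p\mathbf b_m\to p\mathbf b$ in $L^2$. A weak limit of the corresponding $\pi_m$ then satisfies (5).

For smooth coefficients and bounded data, the Dirichlet problems below have solutions in $W^{2,q}$ for all $q<\infty$, and the weak maximum principle applies [13, Theorems 9.1 and 9.15].

*Step 1: two bounds on $\mathcal B_{1/2}$.* For bounded $g$, let $\psi_g$ solve $\mathbf b:D^2\psi_g=g$ in $\mathcal B_{1/2}$ with zero boundary values. Since $n\le3$, Lemma 3(a) and the Sobolev embedding give

$$\|\psi_g\|_{L^\infty}\le C_1\|g\|_{L^2},\qquad C_1=C_1(\delta).\tag{6}$$

Write $\psi_E$ for the solution with $g=1_E$. Let $\mathcal B(y,\eta)\subset E$, put $K=n/(\delta\eta^2)$, and define

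$$v(x)=\frac{e^{-K|x-y|^2}-e^{-9K/64}}{2nK}.$$

By (2),

$$\mathbf b:D^2v\ge e^{-K|x-y|^2}\big(|x-y|^2/\eta^2-1\big)\ge-1_E.$$

Since $\rho\le1/8$, we have $|x-y|\ge3/8$ on $\partial\mathcal B_{1/2}$ and $|x-y|\le1/4$ on $\overline{\mathcal B}_\rho$. The maximum principle gives $\psi_E\le-v$, and therefore

$$\psi_E\le-c_0\ \text{ on }\overline{\mathcal B}_\rho,\qquad c_0=c_0(\delta,\eta)>0.\tag{7}$$

*Step 2: an equation with drift.* Fix a smooth function $\chi$, positive in $\mathcal B_1$, equal to $1$ on $\mathcal B_{1/2}$ and to $(1-|x|)^2$ near $\partial\mathcal B_1$. Set

$$L\phi=\chi^{-1}\,\mathbf b:\epsilon(\chi\nabla\phi)=\mathbf b:D^2\phi+(\mathbf b\nabla\log\chi)\cdot\nabla\phi.$$

Let $f$ be bounded and zero outside $\mathcal B_\rho$. For $1/2<R<1$, solve $L\phi_f=f$ and $L\phi_E=1_E$ in $\mathcal B_R$ with zero boundary values. Then $\phi_E\le0$, so $\phi_E\le\psi_E$ on $\mathcal B_{1/2}$ and $\phi_E(0)<0$. Define

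$$c=\frac{\phi_f(0)}{\phi_E(0)},\qquad\phi=\phi_f-c\phi_E,\qquad g=f-c1_E.$$

The number $c$ is linear in $f$ and is nonnegative when $f\ge0$.

The boundary value of $\phi$ equals $\phi(0)=0$, and $L\phi=0$ outside $\overline{\mathcal B}_\rho$. Hence both the maximum and the minimum of $\phi$ over $\overline{\mathcal B}_R$ are attained in $\overline{\mathcal B}_\rho$. Let $M$ be their difference, so that $|\phi|\le M$.

*Step 3: bounds independent of $R$.* The function $w=\phi-\psi_g$ satisfies $\mathbf b:D^2w=0$ in $\mathcal B_{1/2}$ and equals $\phi$ on the boundary of this ball. Thus $\min\phi\le w\le\max\phi$. Lemma 3(b) and the embedding $H^2(\mathcal B_{1/4})\subset C^{0,1/2}(\overline{\mathcal B}_{1/4})$ give

$$\operatorname{osc}_{\mathcal B_\rho}w\le C_2(\delta)\rho^{1/2}M.$$

Together with (6), this yields

$$M=\operatorname{osc}_{\mathcal B_\rho}\phi\le C_2\rho^{1/2}M+2C_1\|g\|_{L^2}.$$

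Choose $\rho\le1/8$ with $C_2\rho^{1/2}\le1/2$. Then $M\le4C_1\|g\|_{L^2}$.

To bound $c$, we may assume $c\ge0$ by changing the sign of $f$. At a minimum point $x_*\in\overline{\mathcal B}_\rho$ of $\phi$,

$$\psi_f(x_*)-c\psi_E(x_*)=\phi(x_*)-w(x_*)\le0.$$

By (6) and (7), $c\,c_0\le C_1\|f\|_{L^2}$. We have shown that

$$|c|+\|\phi\|_{L^\infty(\mathcal B_R)}\le C(\delta,\eta)\|f\|_{L^2}.\tag{8}$$

In particular $c=(f,\pi_R)$, where $\pi_R\ge0$ is bounded in $L^2(\mathcal B_\rho)$ independently of $R$.

*Step 4: the test function.* Choose a sequence $R\to1$ along which $\pi_R\rightharpoonup\pi_*\ge0$. For fixed $f$, the functions $\phi$ are bounded in $H^2_{\rm loc}(\mathcal B_1)$ by (8) and Lemma 3(b). A further subsequence gives a limit with

$$L\phi=g:=f-(f,\pi_*)1_E\ \text{ in }\mathcal B_1,\qquad\|\phi\|_{L^\infty}\le C\|f\|_{L^2}.$$

Put $\mathbf u=\chi\nabla\phi$. Then $\mathbf b:\epsilon(\mathbf u)=\chi g=g$.

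Let $x\in\mathcal B_1$ and $s=(1-|x|)/4$. On $\mathcal B(x,2s)$ we have $\chi\simeq s^2$ and $|\nabla\chi|\lesssim s$, so the drift is $O(1/s)$. Lemma 3(b) gives

$$\|\nabla\mathbf u\|_{\mathcal B(x,s)}+s^{-1}\|\mathbf u\|_{\mathcal B(x,s)}\le C\big(\|g\|_{\mathcal B(x,2s)}+\|\phi\|_{\mathcal B(x,2s)}\big).$$

Square and sum over a Whitney covering to obtain

$$\|\nabla\mathbf u\|_{\mathcal B_1}+\|\mathbf u/(1-|x|)\|_{\mathcal B_1}\le C\|f\|_{L^2}.$$

Hence $\mathbf u\in H_0^1(\mathcal B_1)^n$. With $\pi=|E|\pi_*$,

$$(p\mathbf b,\epsilon(\mathbf u))=(p,g)=(p-\bar p_E\,\pi,f).$$

Taking the supremum over $f$ proves (5). ∎

**Remark 1.** Suppose that $p\in L^2_{\rm loc}$ satisfies $\nabla\cdot(p\mathbf b)=0$ in a connected open set. By (5), $p$ has one sign near each point, and it vanishes identically if it vanishes on a ball. Thus $p$ has one sign throughout the set.

### 4.2 Global estimates

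Since $\Gamma_N$ is nonempty, the classical inf-sup condition gives $\|p\|_{\mathbf I}\ge\beta_0\|p\|$ on $L^2(\Omega)$ for some $\beta_0>0$ [4]. Consider the following assumption.

**(B)** *There are $\ell>0$ and a constant tensor $\mathbf b_0\in\mathcal K_\delta$ such that $|\mathbf b-\mathbf b_0|\le\delta\beta_0/4$ wherever $d\le\ell$.*

**Theorem 3.** *Let $\mathbf b:\Omega\to\mathcal K_\delta$ be measurable, and put $\Omega_\ell=\{x\in\Omega:d(x)>\ell\}$. For all $p\in L^2(\Omega)$:*

*(a) $\|p\|_{\Omega_\ell}\le C\|p\|_{\mathbf b}$ for every $\ell>0$;*

*(b) if (B) holds, then $\|p\|\le C\|p\|_{\mathbf b}$.*

*The constants depend only on $\Omega,\Gamma_D,\delta$ and $\ell$.*

*Proof.* Extend $p$ by zero and $\mathbf b$ by $\mathbf I$. Call a set $E$ *controlled* if $\|p\|_E\le C_E\|p\|_{\mathbf b}$ with one constant for all $p$ and all $\mathcal K_\delta$-valued $\mathbf b$. Let $Z$ be the set of points of $O=\mathbb R^n\setminus\Gamma_D$ that have a controlled neighborhood. It is open and contains $\mathbb R^n\setminus\overline\Omega$.

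Let $x\in O\cap\overline Z$. Then $\mathcal B(x,\rho d(x))$ contains a controlled ball $E$. Functions in $H_0^1(\mathcal B(x,d(x)))^n$ restrict to elements of $\mathbb U$. So Theorem 2, with the uniform bound on $\pi$ from its proof, shows that $\mathcal B(x,\rho d(x))$ is controlled. Thus $Z$ is also closed in $O$.

In particular $\Gamma_N\subset Z$, because its points are limits of exterior points. The set $\overline\Omega\setminus\Gamma_D$ is connected, so it is contained in $Z$. Compactness of $\overline{\Omega_\ell}$ proves (a).

For (b), the identity $\mathbf b_0:\epsilon(\mathbf u)=\nabla\cdot(\mathbf b_0\mathbf u)$ and (2) give $\|p\|_{\mathbf b_0}\ge\frac12\delta\beta_0\|p\|$. Consequently

$$\tfrac12\delta\beta_0\|p\|\le\|p\|_{\mathbf b}+\|p(\mathbf b-\mathbf b_0)\|\le\|p\|_{\mathbf b}+\tfrac14\delta\beta_0\|p\|+2n\|p\|_{\Omega_\ell}.$$

Now apply (a). ∎

## 5 Block diagonal preconditioners

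### 5.1 Preconditioners based on a mass matrix

Let $W$ be the diagonal pressure mass matrix with weight $S+\alpha^2/(\mu+\lambda)$. The counterparts of the two block diagonal three-field preconditioners of [5] are

$$P_1=\operatorname{diag}\big(A_u,\ A_v+B_v^TW^{-1}B_v,\ W\big)^{-1},\qquad P_2=\operatorname{diag}\big(A_u,\ D_v,\ W+L_p\big)^{-1}.$$

**Theorem 4.** *Assume that $\mathbf b$ takes values in $\mathcal K_\delta$ and satisfies (B). Then $P_1$ and $P_2$ are robust, with constants that also depend on $\ell$.*

*Proof.* By Theorem 3, $\|z\|_{\mathbf b}\simeq\|z\|$. Minimizing cell by cell in Lemma 2 gives $\Sigma_u+C_p\simeq W$. The claim for $P_2$ follows from (3).

For $P_1$, apply Theorem 1 with $A=\operatorname{diag}(A_u,A_v)$, $B=(B_u,B_v)$, $Y=W$ and $X=\operatorname{diag}(A_u,A_v+B_v^TW^{-1}B_v)$. The bound $\Sigma_u\lesssim W$ implies $B_u^TW^{-1}B_u\lesssim A_u$. The triangle inequality then gives $X\simeq A+B^TW^{-1}B$. Finally,

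$$C_p+\Sigma_u\le C_p+BX^{-1}B^T\le C_p+\Sigma_u+W,$$

which is the second hypothesis. ∎

### 5.2 A preconditioner based on an M-matrix

We now drop (B). In this subsection the mesh is quasi-uniform, and constants may depend on the quasi-uniformity. Theorem 2 leaves one pressure mode uncontrolled on each ball, and we assign one auxiliary unknown to each such mode. Because the modes are nonnegative, the resulting matrix has nonpositive off-diagonal entries.

**Patches.** Put $\tau=\rho/8$. Choose a maximal family of points $x_j\in\overline\Omega$ with $d_j:=d(x_j)\ge h/\tau$ such that the balls $\mathcal B(x_j,r_j/8)$, where $r_j=\tau d_j$, are disjoint.

Since $d$ is 1-Lipschitz, the balls $\mathcal B(x_j,r_j/2)$ cover $\{x\in\overline\Omega:d\ge h/\tau\}$, and the balls $\mathcal B(x_j,d_j/2)$ have bounded overlap. Integrating $d^{-n}$ over the disjoint balls shows that there are $O(h^{1-n})$ points.

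Let $\omega_j$ be the union of the closed cells meeting $\overline{\mathcal B}(x_j,r_j)$. Since $h\le r_j$, it is contained in $\overline{\mathcal B}(x_j,\rho d_j/4)$. Since $\Omega$ is Lipschitz, it contains a ball of radius $\simeq r_j$.

**Local modes.** Define a positive semidefinite quadratic form on $\mathbb Q_h$ by

$$s_j(z)=\sup\Big\{\frac{(z\mathbf b,\epsilon(\mathbf u))^2}{\|\nabla\mathbf u\|^2}:\ \mathbf u\in\mathbb U_h,\ \operatorname{supp}\mathbf u\subset\mathcal B(x_j,d_j/2)\Big\}.$$

Let $q_j$ minimize $s_j$ among the functions in $\mathbb Q_h$ with mean value $1$ on $\omega_j$. This is a local linear problem. Put

$$\theta_j=s_j(q_j),\qquad m_j=\max\{q_j,0\}.$$

**Face terms.** On an interior face $F=T\cap T'$, let $\mathbf t_T=\mathbf b_T\nu/(\nu\cdot\mathbf b_T\nu)$, define $\mathbf t_{T'}$ in the same way, and put

$$J_F(z)=\big((\nu\cdot\mathbf b_T\nu)z_T-(\nu\cdot\mathbf b_{T'}\nu)z_{T'}\big)^2+|\mathbf t_T-\mathbf t_{T'}|^2z_{T'}^2.$$

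On a boundary face put $J_F(z)=z_T^2$. By (2) and the identity

$$\mathbf j_F=(\nu\cdot\mathbf j_F)\,\mathbf t_T+(\nu\cdot\mathbf b_{T'}\nu)\,z_{T'}(\mathbf t_T-\mathbf t_{T'}),$$

we have $J_F(z)\simeq|\mathbf j_F(z)|^2$. With one real unknown $c_j$ per patch, define

$$G(z,c)=h^n\sum_{F\in\mathcal F}J_F(z)+\sum_j\big(\|z-c_jm_j\|_{\omega_j}^2+\theta_jc_j^2\big).$$

**Theorem 5.** *Assume that $\mathbf b$ takes values in $\mathcal K_\delta$ and that the mesh is quasi-uniform. Then*

$$\|z\|_{\mathbf b}^2\simeq\min_cG(z,c),\qquad z\in\mathbb Q_h.$$

*Proof.* Extend $z$ by zero and $\mathbf b$ by $\mathbf I$, and apply Theorem 2 on $\mathcal B(x_j,d_j/4)$ with $E=\omega_j$. Since $3h<d_j/4$, Lemma 1 maps the test functions in (5) to those defining $s_j$. So there is $\pi_j\ge0$ with

$$\|z-\bar z_{\omega_j}\pi_j\|_{\omega_j}^2\lesssim s_j(z),\qquad z\in\mathbb Q_h.\tag{9}$$

Taking $z=q_j$ and using $\pi_j\ge0$, we get

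$$\|q_j-m_j\|_{\omega_j}^2\le\|q_j-\pi_j\|_{\omega_j}^2\lesssim\theta_j.\tag{10}$$

*The bound $\min_cG\lesssim\|z\|_{\mathbf b}^2$.* Choose $c_j=\bar z_{\omega_j}$. Then $z-c_jq_j$ has mean zero on $\omega_j$, so it is $s_j$-orthogonal to the minimizer $q_j$. By (9) and (10),

$$s_j(z)=s_j(z-c_jq_j)+\theta_jc_j^2\gtrsim\|z-c_jm_j\|_{\omega_j}^2+\theta_jc_j^2.$$

Choose maximizers $\mathbf u_j$ in the definition of $s_j(z)$, scaled so that $(z\mathbf b,\epsilon(\mathbf u_j))=\|\nabla\mathbf u_j\|^2=s_j(z)$. Testing with $\sum_j\mathbf u_j$ and using bounded overlap gives $\sum_js_j(z)\lesssim\|z\|_{\mathbf b}^2$. Testing (4) with $h\sum_F\mathbf j_F(z)\psi_F$ gives $h^n\sum_F|\mathbf j_F(z)|^2\lesssim\|z\|_{\mathbf b}^2$. These three estimates prove the bound.

*The bound $\|z\|_{\mathbf b}^2\lesssim G(z,c)$ for every $c$.* Take cutoffs $0\le\tilde\zeta_j\le1$, supported in $\mathcal B(x_j,r_j)$ and equal to one on $\mathcal B(x_j,r_j/2)$, with $|\nabla\tilde\zeta_j|\lesssim1/r_j$. Put

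$$\zeta_j=\frac{\tilde\zeta_j}{\max\{1,\sum_i\tilde\zeta_i\}},\qquad\zeta_*=1-\sum_j\zeta_j.$$

All these functions have gradients $O(1/d)$, and $\zeta_*$ vanishes on the part of $\Omega$ where $d\ge h/\tau$. Hardy's inequality $\|\mathbf u/d\|\lesssim\|\nabla\mathbf u\|$ holds on $\mathbb U$ [9, Theorem 3.2 and Remark 3.3]. Hence

$$\sum_j\|\nabla(\zeta_j\mathbf u)\|^2+\|\nabla(\zeta_*\mathbf u)\|^2+h^{-2}\|\zeta_*\mathbf u\|^2\lesssim\|\nabla\mathbf u\|^2.\tag{11}$$

Write $z=(z-c_jm_j)+c_j(m_j-q_j)+c_jq_j$. Use (10) for the second term, and Lemma 1 with the definition of $\theta_j$ for the third. This gives

$$|(z\mathbf b,\epsilon(\zeta_j\mathbf u))|\lesssim\big(\|z-c_jm_j\|_{\omega_j}+\theta_j^{1/2}|c_j|\big)\|\nabla(\zeta_j\mathbf u)\|.$$

By (4) and the scaled trace inequality,

$$(z\mathbf b,\epsilon(\zeta_*\mathbf u))^2\lesssim\Big(h^n\sum_FJ_F(z)\Big)\big(h^{-2}\|\zeta_*\mathbf u\|^2+\|\nabla(\zeta_*\mathbf u)\|^2\big).$$

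Summing these contributions and using (11) finishes the proof. ∎

#### Matrix form

Let $H$ be the matrix of the quadratic form

$$H(p,z,c)=\mu^{-1}G(z,c)+\|\lambda^{-1/2}(\alpha p-z)\|^2+p^T(C_p+L_p)p.$$

It is positive definite. Indeed, if $H(p,z,c)=0$, the face terms force $z=0$ next to $\Gamma_N$ and then on every cell. Hence $p=0$, and $c=0$ because $m_j\ne0$ on $\omega_j$.

The form is a sum of $O(N)$ squares $(ax_i-a'x_{i'})^2$ of pairs of unknowns, with $a,a'\ge0$. So $H$ is a symmetric M-matrix of order $2N+O(h^{1-n})$ with $O(N)$ nonzero entries. Let $(H^{-1})_{pp}$ be the pressure block of its inverse, and put

$$P_3=\operatorname{diag}\big(A_u^{-1},\ D_v^{-1},\ (H^{-1})_{pp}\big).$$

**Corollary 1.** *Under the assumptions of Theorem 5, $P_3$ is robust.*

*Proof.* The inverse of $(H^{-1})_{pp}$ has the quadratic form $\min_{z,c}H(p,z,c)$. By Theorem 5 and Lemma 2 it is equivalent to $\Sigma_u+C_p+L_p$. Apply (3). ∎

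**Remark 2.** One application of $P_3$ takes one elasticity solve and one solve with $H$. Symmetric M-matrices given as such sums of squares can be solved in nearly linear expected time, with logarithmic dependence on the condition number and the accuracy [7]. The local modes do not depend on $\mathbb C,\lambda,\alpha,S,k$ or $\Delta t$, so they are computed once. We do not claim a nearly linear bound for this setup.

## 6 Sharpness of the assumptions

### 6.1 Clamped corners

Assumption (B) cannot be omitted from Theorem 3(b).

**Proposition 1.** *Let $n=2$, and suppose that two clamped edges meet at an interior angle less than $\pi$. Then there are $\delta>0$ and $\mathbf b:\Omega\to\mathcal K_\delta$ with $\inf_p\|p\|_{\mathbf b}/\|p\|=0$.*

*Proof.* Place the corner at the origin. Choose independent unit vectors $\mathbf e_1,\mathbf e_2$ with $\mathbf e_i\cdot x\simeq|x|$ on the sector. The field

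$$\sigma=\sum_{i=1}^2(\mathbf e_i\cdot x)^{-1}\,\mathbf e_i^\perp\otimes\mathbf e_i^\perp$$

is divergence free, and both its eigenvalues are $\simeq1/|x|$. Near the corner write $\sigma=p\mathbf b$ with $\operatorname{tr}\mathbf b=2$, and put $\mathbf b=\mathbf I$ elsewhere.

Fix a small $r_0$. Let $\zeta_t$ equal one for $t\le|x|\le r_0$, vanish for $|x|\le t/2$ and $|x|\ge2r_0$, and satisfy $|\nabla\zeta_t|\lesssim1/|x|$. Then $\|\zeta_tp\|^2\simeq\log(1/t)$ and $\|\nabla\zeta_t\|\lesssim1$. Since $d\le|x|$, Hardy's inequality gives

$$|(\zeta_t\sigma,\epsilon(\mathbf u))|=|(\sigma\nabla\zeta_t,\mathbf u)|\lesssim\|\nabla\zeta_t\|\,\|\mathbf u/d\|\lesssim\|\nabla\mathbf u\|.$$

Let $t\to0$. ∎

Passing to cell averages of $\mathbf b$ and $\zeta_tp$ shows that the discrete inf-sup constants also tend to zero as $h\to0$.

### 6.2 The threshold in three dimensions

Let $n=3$, and fix a cube $K$ with $\overline K\subset\Omega$.

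**Theorem 6.** *Let $\mathbf b_0$ be positive definite with trace $3$ and $\sqrt{b_1}\ge\sqrt{b_2}+\sqrt{b_3}$. For every $\varepsilon>0$ there are $c_\varepsilon,h_\varepsilon>0$ such that every mesh with $h\le h_\varepsilon$ admits:*

- *a cellwise constant field $\mathbf b$ of rotations of $\mathbf b_0$, equal to $\mathbf b_0$ outside $K$;*
- *a subspace $\mathbb Z\subset\mathbb Q_h$ of functions supported in $K$, with $\dim\mathbb Z\ge c_\varepsilon h^{-3}$, on which $\|p\|_{\mathbf b}\le\varepsilon\|p\|$.*

The proof uses iterated lamination, a standard device for divergence-free fields [6, 12], with growing amplitudes as in the staircase laminates of [10]. On the unit cube $Q$ define

$$[\sigma]=\sup_{\mathbf u\in H^1(Q)^3}\frac{(\sigma,\nabla\mathbf u)_Q}{\|\nabla\mathbf u\|_Q}\le\|\sigma\|_Q.$$

Call a symmetric tensor field *simple* if it is constant on the pieces of a finite polyhedral partition of $Q$.

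**Lemma 4.** *Let a simple field $\sigma$ equal $Y$ on a union $O$ of pieces. Suppose that $Y=\theta Y'+(1-\theta)Y''$ with symmetric $Y',Y''$, $0<\theta<1$ and $\det(Y'-Y'')=0$. Then there are simple fields $\sigma_m$, equal to $\sigma$ outside $O$, with $[\sigma_m-\sigma]\to0$. In $O$ they take only the values $Y'$ and $Y''$, on volume fractions tending to $\theta$ and $1-\theta$.*

*Proof.* Put $D=Y'-Y''$ and choose $\nu\ne0$ with $D\nu=0$. Let $g$ be 1-periodic, equal to $1-\theta$ on $(0,\theta)$ and to $-\theta$ on $(\theta,1)$. Set $g_m(x)=g(m\nu\cdot x)$ and $\sigma_m=\sigma+1_Og_mD$. Then $g_m\rightharpoonup0$, which gives the volume fractions. For $\zeta\in C_c^\infty(Q)$,

$$(\zeta g_mD,\nabla\mathbf u)_Q=-(g_mD\nabla\zeta,\mathbf u)_Q.$$

By Rellich's theorem this tends to zero uniformly over $\mathbf u$ with mean zero and $\|\nabla\mathbf u\|_Q\le1$. Now approximate $1_O$ by $\zeta$ in $L^2$. ∎

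**Lemma 5.** *If $\mathbf b_0$ is as in Theorem 6, it has a rotation $\mathbf b_*$ such that $2\operatorname{diag}(\mathbf b_*)-\mathbf b_*$ is singular.*

*Proof.* The assumption is equivalent to $b_1+b_2-b_3\ge2\sqrt{b_1b_2}$. Hence

$$x^2-(b_1+b_2-b_3)x+b_1b_2=0$$

has a positive root $x$. Put $y=\sqrt{b_3x}$ and $w=b_1+b_2-x$. In the orthonormal basis $\mathbf e_1$, $(\mathbf e_2+\mathbf e_3)/\sqrt2$, $(\mathbf e_2-\mathbf e_3)/\sqrt2$, define

$$\mathbf b_*=\begin{pmatrix}x&y&0\\y&w&0\\0&0&b_3\end{pmatrix}.$$

The upper block has trace $b_1+b_2$ and determinant $b_1b_2$, so $\mathbf b_*$ is a rotation of $\mathbf b_0$. Twice its diagonal part in the standard basis is $X=\operatorname{diag}(2x,w+b_3,w+b_3)$, and $X$ has the same matrix in both bases. The upper block of $X-\mathbf b_*$ has determinant $xb_3-y^2=0$. ∎

*Proof of Theorem 6.* Let $R_1,\dots,R_4$ be the four diagonal rotation matrices. Put

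$$\mathbf b^{(i)}=R_i\mathbf b_*R_i,\qquad X=2\operatorname{diag}(\mathbf b_*),\qquad D_i=X-\mathbf b^{(i)}.$$

Each $D_i$ is singular by Lemma 5. The off-diagonal entries cancel in the sum, so $\sum_iD_i=2X$.

Fix $0<t\le1/2$, and let $L=\lceil t^{-2}\rceil$ and $a_l=(1+2t)^l$. For $0\le i\le4$ define

$$Y_{l,i}=a_l\big(X+t(D_1+\dots+D_i)\big).$$

Then $Y_{l,4}=Y_{l+1,0}$. For $1\le i\le4$,

$$Y_{l,i-1}=\frac1{1+t}Y_{l,i}+\frac t{1+t}Z_{l,i},\qquad Z_{l,i}:=Y_{l,i-1}-a_lD_i=a_l\big(\mathbf b^{(i)}+O(t)\big).$$

The difference $Y_{l,i}-Z_{l,i}=(1+t)a_lD_i$ is singular.

Start from the constant field $X$ and apply Lemma 4 to these splittings in order, for $0\le l<L$. With sufficiently fine laminations we obtain a simple field $\sigma$ with $[\sigma]\le|X|+1$. It equals $Z_{l,i}$ on a set $O_{l,i}$ of volume $\simeq t(1+t)^{-4l}$, and it equals $a_LX$ on a remaining set of volume $\simeq(1+t)^{-4L}$.

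Put $p=a_l$ and $\mathbf b=\mathbf b^{(i)}$ on $O_{l,i}$. On the remaining set put $p=0$ and $\mathbf b=\mathbf b_0$. For $l\le L$,

$$a_l^2(1+t)^{-4l}=\Big(1-\frac{t^2}{(1+t)^2}\Big)^{2l}\simeq1.$$

Therefore

$$\|p\|_Q^2\simeq Lt\simeq t^{-1},\qquad\|\sigma-p\mathbf b\|_Q^2\lesssim t^2\|p\|_Q^2+1\lesssim1,$$

with constants independent of $t$. So $[p\mathbf b]\lesssim t^{1/2}\|p\|_Q$. Fix $t$ such that $[p\mathbf b]\le\frac\varepsilon2\|p\|_Q$.

Now copy this pair onto a cube $K'$ of side $Mh$. Keep its values on the mesh cells contained in a single piece, and put $p=0$, $\mathbf b=\mathbf b_0$ on the other cells. After scaling back to $Q$, the pair has changed only within distance $1/M$ of the boundaries of the pieces. Hence, for a large $M$ independent of the mesh, the new pressure is nonzero and

$$|(p\mathbf b,\epsilon(\mathbf u))|\le\varepsilon\|p\|_{K'}\|\nabla\mathbf u\|_{K'},\qquad\mathbf u\in\mathbb U.$$

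For small $h$, the cube $K$ contains at least $c_\varepsilon h^{-3}$ disjoint cubes $K'$. Let $\mathbb Z$ be the span of their pressures. The Cauchy–Schwarz inequality gives the claim. ∎

**Corollary 2.** *For the fields of Theorem 6, take $\alpha=1$, $\lambda=\mu$, $S=0$ and $k$ sufficiently small. Then $P_1\mathcal A$ and $P_2\mathcal A$ have an eigenvalue at least $1$, and at least $c_\varepsilon h^{-3}$ eigenvalues of modulus $O(\varepsilon)$. On quasi-uniform meshes the same holds for $P_3\mathcal A$, for any fixed $0<\tau\le1/64$ and small $h$, with $c_\varepsilon h^{-3}-O(h^{-2})$ small eigenvalues.*

*Proof.* Vectors $(\mathbf u,0,0)$ have Rayleigh quotient $1$. For $x=(0,0,p)$ with $p\in\mathbb Z$, Lemma 2 gives, for small $k$,

$$(\mathcal Ax)^TP_i\mathcal Ax\lesssim p^T(\Sigma_u+L_p)p\lesssim\varepsilon^2\mu^{-1}\|p\|^2.$$

For $i=1,2$ we have $x^TP_i^{-1}x\ge\|p\|^2/(2\mu)$. For $i=3$, impose the $O(h^{-2})$ conditions $(p,m_j)_{\omega_j}=0$. The patches have bounded overlap and cover $K$, so

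$$x^TP_3^{-1}x\gtrsim\mu^{-1}\sum_j\min_{c_j}\|p-c_jm_j\|_{\omega_j}^2\ge\mu^{-1}\|p\|^2.$$

Apply the min-max principle to $(P_i\mathcal A)^2$. ∎

### 6.3 Comparison with other M-matrix preconditioners

For stronger anisotropy, no other choice of M-matrix can restore Theorem 5. If $G$ is the quadratic form of a symmetric M-matrix, with any number of auxiliary unknowns, then

$$\min_cG(|z|,c)\le\min_cG(z,c).$$

The next result shows that $\|\cdot\|_{\mathbf b}$ can violate this inequality by an arbitrarily large factor.

**Proposition 2.** *Let $n=3$ and $\varepsilon>0$. On every sufficiently fine mesh there are a cellwise constant field $\mathbf b$ of rotations of $\frac13\operatorname{diag}(7,1,1)$ and a function $z\in\mathbb Q_h$ with $\|z\|_{\mathbf b}<\varepsilon\,\|\,|z|\,\|_{\mathbf b}$.*

*Proof.* Write diagonal matrices as triples. The splittings

$$
\begin{aligned}
(0,0,0)&=\tfrac12(1,-1,0)+\tfrac12(-1,1,0),\\
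(1,-1,0)&=\tfrac12(1,-1,-3)+\tfrac12(1,-1,3),\\
(1,-1,-3)&=\tfrac12(3,-1,1)+\tfrac12(-1,-1,-7)
\end{aligned}
$$

all have singular differences. Both $(1,-1,3)$ and $(3,-1,1)$ are permutations of $-(1,-1,-3)$. So, up to permutations and an overall sign, the last splitting can be repeated indefinitely.

Start from the zero field and apply Lemma 4 finitely often. We obtain uniformly bounded simple fields $\sigma$ with arbitrarily small $[\sigma]$, equal to permutations of $\pm(7,1,1)$ outside a set of arbitrarily small volume. Write these values as $z\mathbf b$ with $z=\pm3$, and put $z=0$ on the exceptional set.

Transfer the pair to $K$ and to the mesh as in the proof of Theorem 6. Then $\|z\|_{\mathbf b}$ is arbitrarily small, while $\int|z|\ge|K|$. A fixed $\mathbf u\in\mathbb U$ with $\mathbf u(x)=x$ on $K$ gives $(|z|\mathbf b,\epsilon(\mathbf u))=3\int|z|$. Hence $\|\,|z|\,\|_{\mathbf b}$ is bounded away from zero. ∎

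## 7 Concluding remarks

Under a uniform Cordes condition, the discrete anisotropic Biot system of Section 2 has robust block diagonal preconditioners however the tensor varies between cells. A mass matrix represents the mechanical Schur complement when the tensor is nearly constant along the clamped boundary. On quasi-uniform meshes, a sparse M-matrix does so without that assumption. In the plane this covers every bounded anisotropy, and in space (1) is the exact threshold for the three preconditioners.

The lower bounds concern worst-case arrangements, and they do not exclude preconditioners of a different kind. We have not treated high contrast in $\mathbb C$, the limit of infinite bulk modulus when $\mathbf b\ne\mathbf I$, or continuous pressure elements. The results are analytical, and no numerical tests are reported.

## References

1. Adler, J.H., Gaspar, F.J., Hu, X., Ohm, P., Rodrigo, C., Zikatanov, L.T.: Robust preconditioners for a new stabilized discretization of the poroelastic equations. SIAM J. Sci. Comput. **42**, B761–B791 (2020)
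2. Bauman, P.: Positive solutions of elliptic equations in nondivergence form and their adjoints. Ark. Mat. **22**, 153–173 (1984)
3. Biot, M.A.: Theory of elasticity and consolidation for a porous anisotropic solid. J. Appl. Phys. **26**, 182–185 (1955)
4. Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer (2013)
5. Chen, S., Hong, Q., Xu, J., Yang, K.: Robust block preconditioners for poroelasticity. arXiv:2001.08254 (2020)
6. Conti, S., Müller, S., Ortiz, M.: Symmetric div-quasiconvexity and the relaxation of static problems. arXiv:1907.04549 (2019)
7. Daitch, S.I., Spielman, D.A.: Faster approximate lossy generalized flow via interior point algorithms. In: Proc. 40th ACM Symposium on Theory of Computing, pp. 451–460 (2008)
8. Dana, S., Wheeler, M.F.: Convergence analysis of fixed stress split iterative scheme for anisotropic poroelasticity with tensor Biot parameter. Comput. Geosci. **22**, 1219–1230 (2018)
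9. Egert, M., Haller-Dintelmann, R., Rehberg, J.: Hardy's inequality for functions vanishing on a part of the boundary. arXiv:1405.6167 (2014)
10. Faraco, D.: Milton's conjecture on the regularity of solutions to isotropic equations. Ann. Inst. H. Poincaré Anal. Non Linéaire **20**, 889–909 (2003)
11. Gao, M., Liu, Y., Zhang, G.: Curvature sign rigidity and sharp pointwise pinching thresholds. arXiv:2609.07252 (2026)
12. Garroni, A., Nesi, V.: Rigidity and lack of rigidity for solenoidal matrix fields. Proc. R. Soc. Lond. A **460**, 1789–1806 (2004)
13. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer (2001)
14. Guerra, A., Raiţă, B., Schrecker, M.: Compensation phenomena for concentration effects via nonlinear elliptic estimates. arXiv:2112.10657 (2021)
15. Hong, Q., Kraus, J.: Parameter-robust stability of classical three-field formulation of Biot's consolidation model. Electron. Trans. Numer. Anal. **48** (2018)
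16. Hong, Q., Kraus, J., Lymbery, M., Philo, F.: A new practical framework for the stability analysis of perturbed saddle-point problems and applications. arXiv:2103.09357 (2021)
17. Lee, J.J., Mardal, K.-A., Winther, R.: Parameter-robust discretization and preconditioning of Biot's consolidation model. SIAM J. Sci. Comput. **39**, A1–A24 (2017)
18. Maugeri, A., Palagachev, D.K., Softova, L.G.: Elliptic and Parabolic Equations with Discontinuous Coefficients. Wiley-VCH (2000)
19. Scott, L.R., Zhang, S.: Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comp. **54**, 483–493 (1990)
20. Xin, Q., Xie, Y., Gong, S.: A geometry-robust Nečas-type inequality for Stokes preconditioning. arXiv:2611.11442 (2026)
21. Zulehner, W.: Nonstandard norms and robust estimates for saddle point problems. SIAM J. Matrix Anal. Appl. **32**, 536–560 (2011)
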